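# Social Value of Information in Large Samples: Two States and Bounded Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential social learning, a Blackwell more informative private signal can make later agents worse off. We study when this cannot happen in the two-state model. One information structure *socially dominates* another if it gives every agent a weakly higher payoff in all equilibria, for all publicly known finite decision problems without duplicate actions. For a generic pair of informative structures with bounded beliefs, we show that $k$ draws per agent from one socially dominate $k$ draws from the other for all large $k$ if and only if the first has larger Rényi divergences. The ranking is thus the same as for a single decision maker. This follows from a sharp bound on the information externality. Fix an informative source with bounded beliefs, and let $m(k)$ be the least number such that every structure more informative than $k+m(k)$ draws socially dominates $k$ draws. When preferences may differ across agents, $m(k)$ has exact order $k^{1/3}(\log k)^{2/3}$. Under common preferences, its order lies between $\log k$ and this rate. The equivalence with the single-agent ranking can fail with conclusive signals and with three states.

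## 1 Introduction

For a decision maker who acts alone, sources of information can be ranked without reference to preferences. Blackwell (1953) showed that one source is better than another in every decision problem exactly when the second is a garbling of the first. The comparison becomes simpler when many observations are drawn. For two states and a generic pair of bounded sources, it is decided by Rényi divergences (Mu, Pomatto, Strack and Tamuz, 2021).

The situation changes when people watch one another. An action is a coarse summary of the actor's information, and better information can produce a worse summary.

Consider firms that decide in turn whether to adopt a technology. Each runs its own trial and sees which earlier firms adopted, but not their data. An agency that recommends a trial protocol knows neither the firms' payoffs nor how many firms will follow. It would like to know whether the protocol that is better for one firm is also better for the industry.

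Sato and Shimizu (2025) formalized this question. They call one structure *more socially valuable* than another if it benefits all agents, in all decision problems and all equilibria. They give a sufficient condition based on conclusive signals. They also prove that a structure with bounded beliefs is never more socially valuable than an informative one. Thus the informative bounded signals that generate mistaken herds cannot be ranked against one another.

That impossibility uses duplicate actions, with which indifferent agents can announce their signals under one structure but not under the other. We exclude duplicates, keep the requirement for all agents and all equilibria, and allow agents to have different, publicly known preferences. We call the resulting relation *social dominance*. There are two states throughout, except in Section 4.3.

Our first question is: *When does a large private sample from one source socially dominate an equally large sample from another?* For a generic pair of informative sources with bounded beliefs, Theorem 1 shows that this happens exactly when the first source has larger Rényi divergences. Beyond some sample size, the source that is better for one agent is better for all of them.

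The reason is not that well-informed agents have little to learn from each other. The sample size is fixed before preferences and the horizon are chosen. Indeed, Example 1 exhibits arbitrarily large samples for which a coarse summary of two thirds of the data serves an agent better than all of the data.

Our second question is: *How much extra information outweighs the externality?* Take as a benchmark $k$ draws per agent from an informative source with bounded beliefs. Theorem 2 shows that, for large $k$, every structure more informative than $k+Ck^{1/3}(\log k)^{2/3}$ draws socially dominates the benchmark. When preferences may differ across agents, this rate cannot be improved.

Both results rest on Theorem 3, a sufficient condition that involves no limits and requires no conclusive signals. The difficulty is that the two action histories need not be Blackwell ranked. We show instead that the history under the better structure, supplemented by *one* auxiliary binary signal, is more informative than the other history at every date. The deficit never accumulates, and each agent's own signal is good enough to cover it.

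Section 4 examines the assumptions. With common preferences, at least order $\log k$ extra draws are still needed. With conclusive signals or three states, even a proportional advantage in sample size can be reversed.

### 1.1 Related Literature

The model is that of Banerjee (1992), Bikhchandani, Hirshleifer and Welch (1992), and Smith and Sørensen (2000). The closest paper is Sato and Shimizu (2025), who propose developing the connection between social value and repeated Blackwell comparisons. Their positive result for bounded beliefs, their Theorem 4, concerns binary signals and binary actions without ties. Pastine and Pastine (2006) show by simulation that higher signal accuracy can make an inefficient cascade more likely. Noguchi, Sato, Shimizu and Sugano (2026) compare networks rather than signals. Hann-Caruthers, Martynov and Tamuz (2018), Rosenberg and Vieille (2019), and Kartik, Lee, Liu and Rappoport (2024) study the speed and extent of learning under a given structure.

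Large-sample comparisons for a single agent are studied by Moscarini and Smith (2002), Azrieli (2014) and Mu et al. (2021), and under sequential sampling by Li and Liu (2026). The equivalence of parts (iii) and (iv) of Theorem 1 is due to Mu et al. Our contribution is their equivalence with the social comparisons. Frick, Iijima and Ishii (2023) rank large samples in coordination games, where the issue is common learning rather than the information conveyed by past actions.

Three ideas have antecedents elsewhere. Measuring a friction by the extra resources that outweigh it follows Bulow and Klemperer (1996). Smith, Sørensen and Tian (2021) control belief dynamics through log-concavity of the log-likelihood ratio, and our condition (M1) plays a related role while allowing discrete signals. We verify (M1) with a replacement argument of the kind used for the inequality of Efron and Stein (1981).

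## 2 Model

The state is $\omega\in\{L,H\}$, and $H$ has prior probability $\mu_0\in(0,1)$. An *information structure* $\pi$ is a pair of distributions $\mathbb P_H,\mathbb P_L$ on a Polish signal space. Its log-likelihood ratio (LLR) is $X=\log(d\mathbb P_H/d\mathbb P_L)$. A signal is *conclusive* if $X=\pm\infty$. The structure is *informative* if $\mathbb P_H\ne\mathbb P_L$, and has *bounded beliefs* if $X$ is bounded. We write $\succsim_B$ for the Blackwell order, $\otimes$ for the conditionally independent product, and $\pi^{\otimes k}$ for $k$ draws from $\pi$.

Agents $i=1,2,\dots$ move in order. Agent $i$ sees all earlier actions and a private signal from $\pi$. Signals are independent given the state. She faces a decision problem $\mathcal D_i=(\mathcal A_i,u_i)$, where $\mathcal A_i$ is finite and $u_i$ depends only on her action and the state. The profile $\mathcal D=(\mathcal D_i)_i$ is common knowledge.

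In an *equilibrium* $\sigma$, each agent almost surely chooses an action that is optimal at her posterior. Ties may be broken in any way, including randomly. Agent $i$'s expected payoff is $V_i^{\mathcal D}(\pi,\sigma)$.

A decision problem is *reduced* if no two of its actions have the same payoff in both states. Generic problems are reduced.

The *bet with cutoff* $t$ pays $1/\mu_0$ in state $H$ and $-e^t/(1-\mu_0)$ in state $L$. Abstaining pays zero. An agent prefers to bet when the LLR of everything she has seen exceeds $t$. If she abstains with probability $\alpha$ in state $H$ and bets with probability $\beta$ in state $L$, her payoff is one minus her *loss* $\alpha+e^t\beta$. The least loss attainable with one signal from $\pi$ is
$$F_\pi(t)=\mathbb E_H\big[\min\{1,e^{t-X}\}\big].$$
This is the distribution function of the perfected log-likelihood ratio of Mu et al. (2021). The least loss is attained by every *test with cutoff* $t$, meaning a rule that guesses $H$ if $X>t$, guesses $L$ if $X<t$, and is arbitrary otherwise.

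## 3 Results

**Definition 1.** $\pi$ *socially dominates* $\pi'$, written $\pi\succsim_R\pi'$, if
$$V_i^{\mathcal D}(\pi,\sigma)\ge V_i^{\mathcal D}(\pi',\sigma')$$
for every profile $\mathcal D$ of reduced problems, every agent $i$, and all equilibria $\sigma$ under $\pi$ and $\sigma'$ under $\pi'$. We write $\pi\succsim_C\pi'$ if this holds whenever all agents face a common reduced problem.

The relation $\succsim_C$ is that of Sato and Shimizu with duplicate actions excluded. Clearly $\succsim_R$ implies $\succsim_C$. Considering agent 1 shows that $\succsim_C$ implies $\succsim_B$. The converse of the last implication fails even for large samples.

Our examples use the *two-bet problem* with cutoffs $b<t$. The agent may abstain, take $\eta>0$ units of the bet with cutoff $b$, or take these together with one unit of the bet with cutoff $t$. Optimal behavior does not depend on $\eta$. Suppose agent 2's total LLR exceeds $t$ with positive probability under $\pi'$ and never under $\pi$. Then she strictly prefers $\pi'$ when $\eta$ is small.

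**Example 1.** Let $\zeta$ report the state correctly with probability $2/3$, and let $k$ be a large odd multiple of three. Let $\pi=\zeta^{\otimes k}$. Let $\pi'$ reveal only whether the first $2k/3$ draws all report $H$. Consider the two-bet problem with cutoffs $0$ and $t=k\log(5/2)$. Agent 1 never takes the second bet.

Under $\pi'$, agent 1's action reveals her signal, so agent 2's likelihood ratio can reach $4^{2k/3}>e^t$. Under $\pi$, the action reveals only the majority of the draws. In state $L$, a majority reports $H$ with probability at least
$$\binom{k}{(k+1)/2}\frac{2^{(k-1)/2}}{3^k}\ge\frac{(8/9)^{k/2}}{\sqrt2\,(k+1)}.$$
Agent 2's likelihood ratio is therefore at most $\sqrt2\,(k+1)(9/2)^{k/2}<e^t$. Hence $\pi\succsim_B\pi'$, but $\pi\succsim_C\pi'$ fails. ∎

Our first theorem shows that such reversals disappear when both structures are large samples. The Rényi divergences of order $z>0$ are
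$$R^H_\pi(z)=\frac{\log\mathbb E_H[e^{(z-1)X}]}{z-1},\qquad R^L_\pi(z)=\frac{\log\mathbb E_L[e^{-(z-1)X}]}{z-1},$$
extended by continuity to $z=1$. Following Mu et al. (2021), two structures with bounded beliefs form a *generic pair* if their LLRs have different essential maxima and different essential minima.

**Theorem 1 (Characterization).** *Let $\pi,\pi'$ be a generic pair of informative structures with bounded beliefs. The following are equivalent.*

(i) *$\pi^{\otimes k}\succsim_R\pi'^{\otimes k}$ for all large $k$.*

(ii) *$\pi^{\otimes k}\succsim_C\pi'^{\otimes k}$ for all large $k$.*

(iii) *$\pi^{\otimes k}\succsim_B\pi'^{\otimes k}$ for all large $k$.*

(iv) *$R^\omega_\pi(z)>R^\omega_{\pi'}(z)$ for both states $\omega$ and all $z>0$.*

One sample size in (i) serves all reduced problems, all equilibria and all of the infinitely many agents. The ranking therefore also holds for discounted welfare at every discount factor. Without genericity, we can still identify the rate at which society would trade one source for the other.

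**Proposition 1.** *Let $\pi,\pi'$ be informative structures with bounded beliefs, and let*
$$\lambda^*=\inf_{\omega,\,z>0}\frac{R^\omega_\pi(z)}{R^\omega_{\pi'}(z)}.$$
*Then $\lambda^*>0$. If $0<\lambda<\lambda^*$, then $\pi^{\otimes k}\succsim_R\pi'^{\otimes\lceil\lambda k\rceil}$ for all large $k$. If $\lambda>\lambda^*$, this fails for every $k$.*

The number $\lambda^*$ is the single-agent dominance ratio of Mu et al. (2021). The externality thus has no first-order effect on the exchange rate between sources. We next measure the effect it does have.

**Definition 2.** The *social premium* $m_\zeta(k)$ of a source $\zeta$ is the least integer $m\ge0$ such that, for every information structure $\pi$,
$$\pi\succsim_B\zeta^{\otimes(k+m)}\quad\text{implies}\quad\pi\succsim_R\zeta^{\otimes k}.$$

Here $\pi$ need not be a sample and may have conclusive signals. If the implication holds for $m$, it holds for all larger integers.

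**Theorem 2 (Social premium).** *Let $\zeta$ be informative with bounded beliefs. There are constants $0<\underline C<\overline C$, depending only on $\zeta$, such that for all large $k$,*
$$\underline C\,k^{1/3}(\log k)^{2/3}\le m_\zeta(k)\le\overline C\,k^{1/3}(\log k)^{2/3}.$$
*The lower bound needs only binary-action problems that are identical for all agents but the first.*

A heuristic explains the rate. Place agent 1's cutoff about $k\theta$ below her mean LLR in state $H$, with $\theta$ small. A more informative structure can make her bet about $1/\theta$ times as often in state $L$, which hurts followers who herd on the bet. Extra draws repair this in one of two ways. They shrink her errors exponentially in $m\theta$. They also widen the range of private LLRs by order $m$, which matters once $m$ exceeds the amount, of order $k\theta^2$, by which her bet overshoots her cutoff. The harm survives when $m$ is small relative to
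$$\min\{\theta^{-1}\log\theta^{-1},\ k\theta^2\}.$$
The maximum of this expression over $\theta$ has the order in Theorem 2.

The upper bound comes from a condition on the two structures alone.

**Definition 3.** Let $0\le r\le\Delta$, $q=1/(1+e^\Delta)$ and $p=1-q$. We say that $\pi$ has *margin* $(r,\Delta)$ over $\pi'$ if the following conditions hold, and also hold after the two states are interchanged.

**(M1)** For every $c\in\mathbb R$, every test for $\pi'$ with cutoff $c$ has error probabilities $\alpha$ in state $H$ and $\beta$ in state $L$ satisfying
$$\alpha\ge\min\{F_{\pi'}(c-r),\ e^{c-r}(1-\beta)\}.$$

**(M2)** For every $c\ge0$,
$$\min\{e^rF_\pi(c),\ q+pF_\pi(c)\}\le F_{\pi'}(c-2\Delta).$$

Condition (M1) restricts only $\pi'$. The verdict "$L$" has likelihood ratio $\alpha/(1-\beta)$. Either this verdict overshoots the cutoff by at most $r$, or the test errs in state $H$ with probability at least the minimal loss at a nearby cutoff. Condition (M2) is Blackwell dominance with some slack.

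**Theorem 3 (Sufficient condition).** *Suppose that $\pi'$ has no conclusive signals and that $\pi$ has margin $(r,\Delta)$ over $\pi'$ for some $0\le r\le\Delta$. Then $\pi\succsim_R\pi'$. Moreover, for every profile of reduced problems and every pair of equilibria, each agent's history and signal are jointly Blackwell more informative under $\pi$ than under $\pi'$.*

To outline the proof, let $\rho_i$ and $\rho_i'$ be the histories seen by agent $i$, regarded as information structures. Let $\xi$ be a binary signal that is correct with probability $p$. We prove by induction that
$$\rho_i\otimes\xi\succsim_B\rho_i'\quad\text{for all }i.\tag{1}$$
An observer's loss after one more action need not be concave in the current public belief, so Blackwell's theorem cannot be applied to it directly. We construct a concave function that lies below this loss under $\pi'$ by (M1). After averaging over $\xi$, it lies above the corresponding loss under $\pi$ by (M2). This passes (1) to the next date without a second auxiliary signal.

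Theorem 3 also applies to weak signals.

**Corollary 1.** *Suppose that the LLR of $\pi'$ takes values in an interval of finite length $w$. If $F_\pi(0)\le e^{-4w}$, then $\pi\succsim_R\pi'$.*

For finite signal spaces, $F_\pi(0)=\sum_s\min\{\pi(s|L),\pi(s|H)\}$. This is less than one whenever $\pi$ is informative. Thus every informative structure socially dominates all structures whose beliefs stay sufficiently close to the prior.

## 4 Alternative Environments

### 4.1 Common Decision Problems

Define $m^C_\zeta(k)$ as in Definition 2, with $\succsim_C$ in place of $\succsim_R$. Then $m^C_\zeta(k)\le m_\zeta(k)$, so the upper bound of Theorem 2 applies. The premium remains unbounded.

**Proposition 2.** *If $\zeta$ is informative with bounded beliefs, there is $\varepsilon>0$ such that $m^C_\zeta(k)\ge\varepsilon\log k$ for all large $k$.*

We have not determined the exact order of $m^C_\zeta(k)$.

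### 4.2 Conclusive Signals

Conclusive signals drive the sufficient condition of Sato and Shimizu. They can also make a reversal permanent. The following example adapts their Example 1.

**Example 2.** Let $\pi$ and $\pi'$ each reveal the state unless a single inconclusive signal occurs. Its probabilities in states $(H,L)$ are $(0.2,0.1)$ under $\pi$ and $(0.6,0.15)$ under $\pi'$. A sample of size $k$ has the same form, with these probabilities raised to the power $k$. Thus $\pi\succsim_B\pi'$, and even $\pi^{\otimes5}\succsim_B\pi'^{\otimes6}$.

Let everyone face the bet with cutoff $k\log3$. Under $\pi^{\otimes k}$, the inconclusive signal has likelihood ratio $2^k$. Nobody bets until someone learns that the state is $H$, and agent $i$'s loss is $0.2^{ki}$. Under $\pi'^{\otimes k}$, the ratio is $4^k$. Everybody bets until someone learns that the state is $L$, and the loss is $3^k\,0.15^{ki}$. For every $k$, all agents $i\ge4$ strictly prefer $\pi'^{\otimes k}$. ∎

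### 4.3 Three States

Definition 1 extends directly to three states. There, no advantage in sample size is enough.

**Proposition 3.** *Let there be three equally likely states, and let $\zeta$ be a coin whose probabilities of heads in these states are distinct and lie in $(0,1)$. For every $j$, there is a finite full-support structure $\pi\succsim_B\zeta^{\otimes j}$ such that $\pi^{\otimes k}\succsim_C\zeta^{\otimes k}$ fails for every $k$.*

The better structure answers two questions separately, so actions that respond to the first reveal nothing about the second. The coin does not separate the questions, and its actions reveal both.

## 5 Conclusion

For two states, reduced decision problems and a generic pair of informative sources with bounded beliefs, society ranks large private samples exactly as a single decision maker does. When preferences may differ, the externality is worth order $k^{1/3}(\log k)^{2/3}$ draws out of $k$ in the worst case.

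Several questions remain. We do not know the exact premium under common preferences, or whether the equivalence of (i)–(iii) in Theorem 1 extends to nongeneric pairs. We also do not treat duplicate actions under favorable equilibrium selection, as in the weak order of Sato and Shimizu. Finally, Proposition 3 shows that a large-sample characterization with more states must differ from the single-agent one.

## Appendix A: Omitted Proofs

### A.1 Preliminaries

**Loss functions.** For $x,y\ge0$, let $M_\pi(x,y)$ be the minimum of $x\alpha+y\beta$ over all rules for guessing the state from $\pi$, where $\alpha,\beta$ are the error probabilities in states $H,L$. Then $F_\pi(t)=M_\pi(1,e^t)$. The function $M_\pi$ is concave, nondecreasing, homogeneous of degree one, and at most $\min\{x,y\}$. Hence
$$F_\pi(t)\le F_\pi(t+s)\le e^sF_\pi(t)\qquad(s\ge0).\tag{2}$$
With two states, $\pi\succsim_B\pi'$ if and only if $F_\pi\le F_{\pi'}$ (Blackwell, 1953). The Blackwell order is preserved by products.

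Let $\rho\succsim_B\rho'$ be finite structures, with signal probabilities $(x_h,y_h)$ and $(x'_h,y'_h)$ in states $(H,L)$. If $W$ is concave and homogeneous of degree one, it is superadditive. Applying this to the garbling gives
$$\sum_hW(x'_h,e^ty'_h)\ge\sum_hW(x_h,e^ty_h).\tag{3}$$

**Samples.** Fix an informative $\zeta$ with bounded beliefs. Let $-w_-<0<w_+$ be the essential infimum and supremum of its LLR, and let $w=w_-+w_+$. Write $S_n$ for the LLR of $n$ draws and $F_n$ for $F_{\zeta^{\otimes n}}$. Let $\nu=\mathbb E_H[X]$, which lies in $(0,w_+)$.

For $\theta\in[0,1]$, let $\Lambda(\theta)=\log\mathbb E_H[e^{-\theta X}]$. Then $\Lambda(0)=\Lambda(1)=0$, $\Lambda'(0)=-\nu$, and $2c_1\le\Lambda''\le2c_2$ for constants $c_1,c_2>0$. Let $\mathbb P_\theta$ make the draws independent, each with density $e^{-\theta X-\Lambda(\theta)}$ relative to $\mathbb P_H$. For a given $k$, put
$$v_\theta=\mathbb E_\theta[S_k]=-k\Lambda'(\theta),\qquad J_\theta=-\theta v_\theta-k\Lambda(\theta)=k\int_0^\theta s\Lambda''(s)\,ds.$$
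Thus $c_1k\theta^2\le J_\theta\le c_2k\theta^2$. For an event $E$ determined by $n$ draws,
$$\mathbb P_H(E)=e^{-J_\theta+(n-k)\Lambda(\theta)}\,\mathbb E_\theta\big[e^{\theta(S_n-v_\theta)}\mathbf 1_E\big].\tag{4}$$
Since $\mathbf 1_{\{s\ge0\}}\le\min\{1,e^s\}\le e^{\theta s}$,
$$\mathbb P_H(S_n\le c)\le F_n(c)\le e^{\theta c+n\Lambda(\theta)}.\tag{5}$$

By the Berry–Esseen theorem (Feller, 1971, Section XVI.5), the $\mathbb P_\theta$-distribution function of $S_n$ is within $O(n^{-1/2})$ of the normal one with the same mean and variance. The bound is uniform in $\theta$, because the summands are bounded and have variance at least $2c_1$. In particular, each unit interval has probability $O(n^{-1/2})$. Summing over unit intervals gives, for $\theta\le1/2$,
$$e^{v_\theta}\,\mathbb P_L(S_k\ge v_\theta-1)=e^{-J_\theta}\,\mathbb E_\theta\big[e^{-(1-\theta)(S_k-v_\theta)}\mathbf 1_{\{S_k\ge v_\theta-1\}}\big]=O\big(e^{-J_\theta}/\sqrt k\big).\tag{6}$$

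**Lemma 1.** *Let $\mathbb P$ be $\mathbb P_H$, $\mathbb P_L$ or any $\mathbb P_\theta$. Let $E$ be an event determined by $k$ draws and an independent randomization, with $\{S_k<c\}\subseteq E\subseteq\{S_k\le c\}$. Then*
$$\mathbb P(E)\,(1-\mathbb P(E))\le(k+1)\,\mathbb P\big(E\cap\{S_k\ge c-w\}\big).$$

*Proof.* Let $Y$ list the $k$ draws and the randomization, and let $Y'$ be an independent copy. Let $Y^j$ take its first $j$ coordinates from $Y'$ and the rest from $Y$. If $Y\in E$ and $Y'\notin E$, then $Y^{j-1}\in E$ and $Y^j\notin E$ for some $j\le k+1$. In that case $S_k(Y^j)\ge c$, so $S_k(Y^{j-1})\ge c-w$. Each $Y^{j-1}$ has the law of $Y$, and a union bound finishes the proof. ∎

### A.2 Proofs of Theorem 3 and Corollary 1

Fix $A,B\in(0,\infty]$. Given $x,y>0$, put
$$\tau=\log(y/x),\qquad a=\tau-A,\qquad b=\tau+B.$$
An *$(A,B)$-report at $(x,y)$* is a garbling of a signal with finitely many outputs. One output is *central*, and each of the others is *low* or *high*. Almost surely, low outputs occur only if $X\le a$, the central output only if $a\le X\le b$, and high outputs only if $X\ge b$.

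**Lemma 2.** *Fix a reduced decision problem. For all but finitely many $t\in\mathbb R$, there are $A,B\in(0,\infty]$ with the following property. Under any structure and equilibrium, after any history with probabilities $x_h,y_h>0$ in states $H,L$, the action of an agent with this problem is an $(A,B)$-report of her signal at $(x_h,e^ty_h)$.*

*Proof.* Each action is optimal on a closed, possibly empty, interval of total LLRs in $[-\infty,\infty]$. Unless $t$ is one of the finitely many endpoints, it is interior to the interval $[t-A,t+B]$ of some action. Call that action central.

No other action is optimal at an interior point of this interval. If one were, the difference in expected payoffs would be affine in the belief, nonpositive near that point and zero at it. The two actions would then be duplicates. So the interval of each other action lies in $[-\infty,t-A]$ or in $[t+B,\infty]$. The total LLR is $\log(x_h/y_h)+X$, which gives the claim. ∎

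Now assume the hypotheses of Theorem 3 and write $F'=F_{\pi'}$. Let $A^*=\max\{A-r,0\}$ and $B^*=\max\{B-r,0\}$. Define
$$W_1(x,y)=M_{\pi'}(x,e^{B^*}y),\qquad W_2(x,y)=M_{\pi'}(e^{A^*}x,y),\qquad W=\min\{W_1,W_2\},$$
with $W_1=x$ if $B=\infty$ and $W_2=y$ if $A=\infty$. Then $W$ is concave, nondecreasing and homogeneous of degree one, and
$$M_{\pi'}(x,y)\le W(x,y)\le\min\{x,y\}.$$

Interchanging the states exchanges $x$ with $y$, $A$ with $B$, and $W_1$ with $W_2$, and replaces $(a,b)$ by $(-b,-a)$. It preserves the hypotheses and the statements of the next two lemmas. This is what "by symmetry" means below.

**Lemma 3.** *If $\kappa'$ is an $(A,B)$-report of $\pi'$ at $(x,y)$, then $M_{\kappa'}(x,y)\ge W(x,y)$.*

*Proof.* By homogeneity, take $(x,y)=(1,e^\tau)$. It is optimal to guess $H$ after a high output and $L$ after a low one. By symmetry, suppose it is optimal to guess $L$ after the central output.

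If $B=\infty$, high outputs never occur, since $\pi'$ has no conclusive signals. The loss is then $1\ge W(1,y)$. If $B\le r$, the loss is at least $M_{\pi'}(1,y)=W_1(1,y)$.

Otherwise $r<B<\infty$, and the optimal rule is a test with cutoff $b$ and loss $\alpha+y\beta$. By (M1), either
$$\alpha\ge F'(b-r)=W_1(1,y)\qquad\text{or}\qquad\alpha\ge e^{b-r}(1-\beta)\ge y(1-\beta).$$
In the first case we are done. In the second, the loss is at least $y\ge W(1,y)$. ∎

Recall that $\xi$ is the binary signal that is correct with probability $p$ in each state, where $p/q=e^\Delta$.

**Lemma 4.** *If $\kappa$ is an $(A,B)$-report of $\pi$ at $(x,y)$, then*
$$M_{\kappa\otimes\xi}(x,y)\le W(px,qy)+W(qx,py).$$

*Proof.* Take $(x,y)=(1,e^\tau)$ and write $G=F_{\kappa\otimes\xi}$, so that
$$G(s)=pF_\kappa(s-\Delta)+qF_\kappa(s+\Delta).$$
We must show that
$$G(\tau)\le pW(1,e^{\tau-\Delta})+qW(1,e^{\tau+\Delta}).\tag{7}$$
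Since $W$ is nondecreasing, the right side is at least $W(1,e^{\tau-\Delta})$.

Let $c\in\{a,b\}$ be finite. A test for $\pi$ with cutoff $c$ can be carried out from the report, so $F_\kappa(c)=F_\pi(c)$. By (2) and $r\le\Delta$,
$$G(c+r)\le F_\kappa(c+r)\le e^rF_\pi(c),\qquad G(c+r)\le pF_\pi(c)+q.$$
Both upper bounds are at least $F_\pi(c)$. Thus (M2) gives
$$\max\{G(c+r),F_\kappa(c)\}\le F'(c-2\Delta)\qquad\text{if }c\in\{a,b\}\text{ and }c\ge0.\tag{8}$$
Assign all these loss functions the value $1$ at $+\infty$. Then (8) also holds for $c=b=\infty$, and $W_1(1,e^s)=F'(s+B^*)$ in all cases.

*Case 1: $a\ge0$.* Since $b\ge0$ and $B^*\ge B-\Delta$,
$$G(\tau)\le G(b+r)\le F'(b-2\Delta)\le F'(\tau-\Delta+B^*)=W_1(1,e^{\tau-\Delta}).$$
Since $a\le\tau-A^*\le a+r$, inequalities (2) and (8) also give
$$G(\tau)\le e^{A^*}G(a+r)\le e^{A^*}F'(a-2\Delta)\le e^{A^*}F'(\tau-\Delta-A^*)=W_2(1,e^{\tau-\Delta}).$$
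Hence (7) holds.

*Case 2: $b\ge0$ and $B\le\Delta$.* Here (7) follows from
$$G(\tau)\le G(b+r)\le F'(b-2\Delta)\le F'(\tau-\Delta)\le W(1,e^{\tau-\Delta}).$$

By symmetry, the lemma also holds if $b\le0$, and if $a\le0$ and $A\le\Delta$. One case remains.

*Case 3: $a<0<b$ and $A,B>\Delta$.* For $s=\tau\pm\Delta$ we have $s<b$ and $s+B^*\ge b-2\Delta$. By (8),
$$F_\kappa(s)\le F_\kappa(b)\le F'(b-2\Delta)\le W_1(1,e^s).$$
Thus $M_\kappa\le W_1$ at both $(px,qy)$ and $(qx,py)$. By symmetry, $M_\kappa\le W_2$ at both points. So $M_\kappa\le W$ at both points, and adding the two inequalities proves the lemma. ∎

*Proof of Theorem 3.* Fix a profile of reduced problems and an equilibrium under each structure. We prove (1) by induction. It holds for $i=1$, when both histories are empty.

Suppose it holds for $i$. Take $t$ outside the finite exceptional set of Lemma 2 for $\mathcal D_i$, and let $W$ be built from the corresponding $A,B$. Let $(x_h,y_h)$ be the probabilities of history $h$ under $\pi$, and let $\kappa_h$ be agent $i$'s action after it. Use primes for $\pi'$, and omit histories that are impossible in both states. Then
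$$\begin{aligned}
F_{\rho'_{i+1}}(t)&=\sum_hM_{\kappa'_h}(x'_h,e^ty'_h)\\
&\ge\sum_hW(x'_h,e^ty'_h)\\
&\ge\sum_h\big[W(px_h,qe^ty_h)+W(qx_h,pe^ty_h)\big]\\
&\ge\sum_hM_{\kappa_h\otimes\xi}(x_h,e^ty_h)=F_{\rho_{i+1}\otimes\xi}(t).
\end{aligned}$$
The first inequality is Lemma 3. The second is (3) and the induction hypothesis. The third is Lemma 4, together with the fact that a history with $x_h=0$ or $y_h=0$ contributes zero to the last sum. By continuity, the comparison extends to all $t$. This proves (1).

For $c\ge0$, (M2) gives
$$F_\pi(c)\le F'(c-2\Delta)\le pF'(c-\Delta)+qF'(c+\Delta)=F_{\xi\otimes\pi'}(c).$$
So $M_\pi\le M_{\xi\otimes\pi'}$ when $y\ge x$, and by symmetry also when $y\le x$. Hence $\pi\succsim_B\xi\otimes\pi'$, and
$$\rho_i\otimes\pi\succsim_B\rho_i\otimes\xi\otimes\pi'\succsim_B\rho'_i\otimes\pi'.$$
Agent $i$ acts optimally on her information, so her payoff is weakly higher under $\pi$. ∎

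*Proof of Corollary 1.* Take $r=\Delta=w$. The hypotheses are unchanged when the states are interchanged, so one orientation suffices.

For (M1), if $c$ lies above the interval, then $\alpha=1$. Otherwise $X\ge c-w$ always, so $\alpha\ge e^{c-w}(1-\beta)$.

For (M2), the interval contains zero, so $X\le w$ and $F_{\pi'}(c-2w)\ge\min\{1,e^{c-3w}\}$. On the other side, $q+pF_\pi(c)\le1$, and by (2), $e^wF_\pi(c)\le e^{w+c}F_\pi(0)\le e^{c-3w}$. Theorem 3 applies. ∎

### A.3 Proof of the Upper Bound in Theorem 2

Put
$$\Delta=k^{1/3}(\log k)^{2/3},\qquad r=w+\log(2k+3),\qquad m=\lceil C\Delta\rceil.$$
Then $r\le\Delta$ for large $k$. We verify (M1) and (M2) for $\pi'=\zeta^{\otimes k}$ and any $\pi\succsim_B\zeta^{\otimes(k+m)}$, when first $C$ and then $k$ are large enough. The same argument applies with the states interchanged. Theorem 3 then gives $m_\zeta(k)\le m$.

**Condition (M1).** Take a test with cutoff $c$. Let $E$ be the event that it guesses $L$, and let $N=E\cap\{S_k\ge c-w\}$. By Lemma 1 and the definition of the LLR,
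$$\beta(1-\beta)\le(k+1)\mathbb P_L(N),\qquad\mathbb P_H(N)\ge e^{c-w}\mathbb P_L(N).$$
If $\beta\ge1/2$, then
$$\alpha\ge\mathbb P_H(N)\ge\frac{e^{c-w}(1-\beta)}{2k+2}\ge e^{c-r}(1-\beta).$$
If $\beta<1/2$, then $\beta\le(2k+2)\mathbb P_L(N)$. Modifying the test to guess $H$ on $N$ shows that
$$F_k(c-r)\le\alpha-\mathbb P_H(N)+e^{c-r}(2k+3)\mathbb P_L(N)\le\alpha.$$

**Condition (M2).** Since $F_\pi\le F_{k+m}$, we may take $\pi=\zeta^{\otimes(k+m)}$. Fix $c\ge0$, put $v=c-2\Delta$, and let $Q(s)=\mathbb P_H(S_k\le s)$. No requirement on $C$ or $k$ below depends on $c$.

*Case 1: $Q(v)\ge e^{-\Delta/2}$.* Lemma 1 gives, for every $s$,
$$Q(s)-Q(s-2w)\ge\frac{Q(s)(1-Q(s))}{k+1}.$$
If $Z$ is a standard exponential variable, then $F_k(s)=\mathbb E[Q(s+Z)]$. Put $s=v+Z$ in the inequality, use $Q(v+Z)\ge Q(v)$, and take expectations. This yields
$$1-F_k(v-2w)\ge\Big(1+\frac{e^{-\Delta/2}}{k+1}\Big)(1-F_k(v)).$$
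Conditioning on the $m$ extra draws gives
$$1-F_{k+m}(c)=\mathbb E_H[1-F_k(c-S_m)]\ge\mathbb P_H(S_m>2\Delta+2w)\,(1-F_k(v-2w)).$$
Take $C\ge3/|\Lambda(1/2)|$. By (5) with $\theta=1/2$, the probability on the right is at least $1-e^{-\Delta}$ for large $k$. Also $p\ge1-e^{-\Delta}$. Therefore, for large $k$,
$$p\,(1-F_{k+m}(c))\ge(1-e^{-\Delta})^2\Big(1+\frac{e^{-\Delta/2}}{k+1}\Big)(1-F_k(v))\ge1-F_k(v).$$
This says that $q+pF_{k+m}(c)\le F_k(v)$.

*Case 2: $Q(v)<e^{-\Delta/2}$.* Fix $\bar\theta\in(0,1)$ with $\Lambda'(\bar\theta)>0$, and let $\gamma=-\Lambda(\bar\theta)/\bar\theta>0$. By convexity, $\Lambda(\theta)\le-\gamma\theta$ on $[0,\bar\theta]$.

Since $Q(v_0)\to1/2$ and $v\ge-2\Delta$, we have $v_{\bar\theta}<v<v_0$ for large $k$. So $v=v_\theta$ for some $\theta\in(0,\bar\theta)$. By Berry–Esseen, $\mathbb P_\theta(S_k\le v_\theta)\to1/2$ uniformly in $\theta$. Then (4) and Lemma 1 give
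$$F_k(v)\ge Q(v)\ge e^{-J_\theta-w}\,\mathbb P_\theta(v-w\le S_k\le v)\ge\frac{e^{-J_\theta-w}}{5(k+1)}.\tag{9}$$
Because $Q(v)<e^{-\Delta/2}$, it follows that $J_\theta\ge\Delta/3$ for large $k$. Hence $\theta\ge\sqrt{\Delta/(3c_2k)}$, which is equivalent to
$$\Delta\theta\ge\frac{\log k}{\sqrt{3c_2}}.$$
Take $C$ so large that $\gamma C-2\ge3\sqrt{3c_2}$. By (5),
$$F_{k+m}(c)\le e^{-J_\theta+2\Delta\theta+m\Lambda(\theta)}\le e^{-J_\theta-(\gamma C-2)\Delta\theta}\le k^{-3}e^{-J_\theta}.$$
Since $e^r=O(k)$, comparison with (9) gives $e^rF_{k+m}(c)\le F_k(v)$ for large $k$. ∎

### A.4 Proofs of the Lower Bound in Theorem 2 and of Proposition 2

Both proofs use the same structure. For $0<b<nw_+$, consider the three posteriors with LLRs $-nw_-$, $b$ and $nw_+$. Split each posterior induced by $\zeta^{\otimes n}$, preserving its mean, between the two of these that are adjacent to it. Call the resulting structure $\pi_{n,b}$.

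This is a mean-preserving spread, so $\pi_{n,b}\succsim_B\zeta^{\otimes n}$. The value of the bet with cutoff $b$ is affine in the posterior on each side of $b$, so $F_{\pi_{n,b}}(b)=F_n(b)$. For large $n$, an agent who sees only this signal and has cutoff $b-1$ bets exactly when $X\ge b$. Her error probabilities satisfy
$$\alpha\le e^{-nw_-},\qquad\alpha+e^b\beta=F_n(b).\tag{10}$$

*Proof of the lower bound in Theorem 2.* Keep $\Delta$ as above and let $\theta=(\log k/k)^{1/3}$. Then $k\theta^2=\Delta$ and $\Delta\theta=\log k$. Fix $\varepsilon>0$ with $\varepsilon\nu\le1/6$ and $\varepsilon w_-<c_1$. Put
$$m=\lfloor\varepsilon\Delta\rfloor,\qquad n=k+m,\qquad b=v_\theta,\qquad J=J_\theta,\qquad\delta=e^{-J}/\sqrt k.$$
Note that $c_1\Delta\le J\le c_2\Delta$, and that $0<b\le k\nu$ for large $k$. Agent 1 faces the bet with cutoff $b-1$. Everyone else faces the bet with cutoff
$$t=b+J-nw_--2.$$
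We compare arbitrary equilibria under $\pi_{n,b}$ and $\zeta^{\otimes k}$.

*Step 1: $F_n(b)/\delta\to\infty$.* Under $\mathbb P_\theta$, the sum $S_n$ has mean $b+O(m)$ and standard deviation of order $\sqrt k$. Both $m$ and $1/\theta$ are $o(\sqrt k)$, and $1/\theta\to\infty$. Berry–Esseen therefore gives a constant $c_3>0$ with
$$\mathbb P_\theta(b-1/\theta<S_n\le b)\ge\frac{c_3}{\theta\sqrt k}$$
for large $k$. By convexity, $m\Lambda(\theta)\ge-m\nu\theta\ge-\frac16\log k$. Thus (4) and (5) give
$$F_n(b)\ge\frac{c_3}{e}\cdot\frac{k^{-1/6}}{\theta}\cdot\delta,$$
and $k^{-1/6}/\theta\to\infty$.

*Step 2: losses under $\pi_{n,b}$.* By (5) and (10), $e^b\beta\le e^{-J}$. After agent 1 bets, the public LLR is therefore
$$\log\frac{1-\alpha}{\beta}\ge b+J-1>t+nw_-.$$
All later agents then bet, whatever their signals. Each has loss at least $e^t\beta=e^{t-b}(F_n(b)-\alpha)$. Since $\alpha=o(\delta)$, Step 1 shows that this bound, divided by $e^{t-b}\delta$, tends to infinity with $k$.

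*Step 3: losses under $\zeta^{\otimes k}$.* Let $\ell_i$ be the public LLR before agent $i$. Under $\mathbb P_H$, $e^{-\ell_i}$ is a martingale with mean one. So $\ell_i$ converges almost surely to some $\ell_\infty\in(-\infty,\infty]$, and $\mathbb P_H(\ell_\infty\le s)\le e^s$.

As in Smith and Sørensen (2000), the limit lies outside $I=(t-kw_+,t+kw_-)$. To see this, suppose $\ell_i$ lies in a fixed compact subset of $I$. Agent $i$ then uses a test whose cutoff lies in a fixed interval $[c_-,c_+]$, where $-kw_-<c_-<0<c_+<kw_+$. Her probabilities of betting in the two states differ by at least
$$\min\big\{(\mathbb P_H-\mathbb P_L)(S_k>c_+),\ (\mathbb P_L-\mathbb P_H)(S_k<c_-)\big\}>0.$$
Either action moves $\ell_i$ by at least this amount, which rules out convergence to a point of $I$.

Agent $i\ge2$ can ignore her signal, so her loss is at most $\mathbb E_H[\min\{1,e^{t-\ell_i}\}]$. Histories in which agent 1 bet contribute at most $e^t\,\mathbb P_L(S_k\ge b-1)$. The remaining histories have $\mathbb P_H$-probability at most $e^{-J}$, by (5). By bounded convergence, the limit superior of the loss as $i\to\infty$ is at most
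$$e^t\,\mathbb P_L(S_k\ge b-1)+e^{-J-kw_-}+e^{t-kw_+}.$$
Dividing by $e^{t-b}\delta$ and using (6) gives
$$O(1)+\sqrt k\,e^{mw_--J+2}+\sqrt k\,e^{b+J-kw_+}.$$
The second term vanishes because $\varepsilon w_-<c_1$. The third vanishes because $b\le k\nu$, $\nu<w_+$ and $J=o(k)$.

By Steps 2 and 3, for each large $k$ all sufficiently late agents strictly prefer $\zeta^{\otimes k}$ to $\pi_{n,b}$. Hence $m_\zeta(k)\ge m+1>\varepsilon\Delta$. ∎

*Proof of Proposition 2.* Fix $0<\varepsilon<1/(2w_+)$. Let $m=\lfloor\varepsilon\log k\rfloor$, $n=k+m$ and $b=k\nu$. Everyone faces the two-bet problem with cutoffs $b-1$ and $t=b+nw_++2$. Under either $\pi_{n,b}$ or $\zeta^{\otimes k}$, agent 1 never takes the second bet.

By the central limit theorem, $F_n(b)\ge\mathbb P_H(S_n\le b)\to1/2$. So (10) gives $e^b\beta\ge1/3$ for large $k$. Under $\pi_{n,b}$, agent 2's total LLR is then at most $b+\log3+nw_+<t$.

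Under $\zeta^{\otimes k}$, agent 1 takes the first bet with probability at least $1/3$ in state $H$. By (6) with $\theta=0$, she takes it with probability $O(e^{-b}/\sqrt k)$ in state $L$. With positive probability, agent 2's total LLR is therefore at least
$$b+\tfrac12\log k+kw_+-O(1).$$
This exceeds $t$ for large $k$. For small $\eta$, agent 2 strictly prefers $\zeta^{\otimes k}$, so $m^C_\zeta(k)\ge m+1>\varepsilon\log k$. ∎

### A.5 Proofs of Proposition 1 and Theorem 1

We use two results of Mu et al. (2021), Theorem 1 and Proposition 3 in arXiv:1906.02838. For informative structures $\pi,\pi'$ with bounded beliefs:

(a) If the pair is generic, statements (iii) and (iv) of our Theorem 1 are equivalent.

(b) $\lambda^*=\sup\{m/n:\pi^{\otimes n}\succsim_B\pi'^{\otimes m}\}>0$.

*Proof of Proposition 1.* Let $0<\lambda<\lambda^*$. By (b), there are $m_0,n_0$ with $m_0/n_0>\lambda$ and $\pi^{\otimes n_0}\succsim_B\pi'^{\otimes m_0}$. Hence
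$$\pi^{\otimes k}\succsim_B\pi'^{\otimes m_0\lfloor k/n_0\rfloor}.$$
Let $j=\lceil\lambda k\rceil$. By Theorem 2, $m_{\pi'}(j)=o(k)$. So $m_0\lfloor k/n_0\rfloor\ge j+m_{\pi'}(j)$ for large $k$, and $\pi^{\otimes k}\succsim_R\pi'^{\otimes j}$. If $\lambda>\lambda^*$, then (b) shows that even Blackwell dominance fails. ∎

*Proof of Theorem 1.* Statement (i) implies (ii), and (ii) implies (iii), as noted after Definition 1. By (a), (iii) implies (iv).

Assume (iv). The definitions give $R^H_\pi(z)=\frac z{1-z}R^L_\pi(1-z)$ for $z\in(0,1)$, and likewise for $\pi'$. So the infimum defining $\lambda^*$ may be restricted to $z\ge1/2$. For each state, the ratio $R^\omega_\pi/R^\omega_{\pi'}$ extends continuously to the compact interval $[1/2,\infty]$. It exceeds one at every finite $z$.

At $z=\infty$, this ratio equals the ratio of the essential maxima of the two LLRs if $\omega=H$, and of their essential minima if $\omega=L$. It is at least one by continuity and differs from one by genericity. Thus $\lambda^*>1$, and Proposition 1 with $\lambda=1$ gives (i). ∎

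### A.6 Proof of Proposition 3

Label the states $1,2,3$. Let $\pi$ give conditionally independent answers to the questions "Is the state 2?" and "Is the state 3?", each wrong with probability $\varepsilon\in(0,1/2)$.

Garble $\pi$ into a guess of the state, with a stochastic matrix $N_\varepsilon$ that tends to the identity as $\varepsilon\to0$. Let $P$ be the strictly positive stochastic matrix of $\zeta^{\otimes j}$. For small $\varepsilon$, the matrix $N_\varepsilon^{-1}P$ is positive and its rows sum to one. Hence $\pi\succsim_B\zeta^{\otimes j}$.

Fix $k$ and $K>((1-\varepsilon)/\varepsilon)^k$. Choose $n$ so that some outcome of $nk$ coin tosses gives posterior odds of state 3 against state 1 above $K$. Let $\Gamma$ be the finite set of values that the posterior probability of state 1, conditional on $\{1,2\}$, can take after at most $nk$ tosses.

Each agent chooses a forecast $g\in\Gamma$ and a stake $z\in\{0,1\}$. Her payoffs in states $1,2,3$ are, respectively,
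$$-\eta(1-g)^2-Kz,\qquad-\eta g^2,\qquad z.$$
This problem is reduced. An optimal forecast is a point of $\Gamma$ nearest to the conditional posterior just described. The stake $z=1$ is optimal exactly when the odds of state 3 against state 1 are at least $K$.

Under $\pi^{\otimes k}$, let agents break ties toward the smaller forecast. We claim that the history depends only on answers to the first question and that all stakes are zero. Suppose this holds before agent $i$. Those answers have the same distribution in states 1 and 3, so her odds of 3 against 1 are below $K$, and her stake is zero. Answers to the second question do not affect her odds of 1 against 2, so they do not affect her forecast. The claim follows by induction, and all payoffs are at most zero.

Under $\zeta^{\otimes k}$, induction shows that each of the first $n$ agents forecasts her exact conditional posterior. This reveals the number of heads so far, because the coin differs in states 1 and 2. Agent $n$ thus knows the number of heads in $nk$ tosses. Her stake earns a positive expected amount that does not depend on $\eta$, and her forecast costs at most $\eta$. For small $\eta$, she strictly prefers $\zeta^{\otimes k}$. ∎
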